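# A HELLINGER BOUND ON THE MSE OF REGRESSION TREES GROWN FROM AN ARBITRARY SIGNAL

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we bound the mean squared error (MSE) of a tree-structured predictor whose partition and leaf values are both computed from one record of a signal. Michel, Hero and Badel bounded the excess MSE of a fixed tree, with ideal leaf values, through the Hellinger variation of the predictive density over its cells. We show that the same quantity also controls over-fitting. For every Markov signal with bounded conditional second moment, with high probability and simultaneously for all trees with $L$ leaves, the excess MSE at the $N$ visited states is at most a multiple of the mean squared Hellinger variation within the leaves, plus $O(L\log^2N/N)$. We assume no stationarity, mixing, continuity or dominating measure. For non-Markov signals the bound holds with $L^2$ in place of $L$, and this loss is unavoidable. We also correct the constant in the original bound, and show that under its continuity hypothesis the sharp constant carries over to data-grown trees.

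**Keywords:** non-linear prediction, regression trees, Hellinger metric, non-mixing signals, sample compression.

## 1 Introduction

The error of a regression tree is hard to analyze because the samples which are averaged in a leaf were also used to shape that leaf [3]. This difficulty has been overcome in several settings, including independent samples [5, 18, 20], geometrically ergodic autoregressions [6], and "smoothed" sequences, whose conditional laws are controlled by one fixed measure [1, 2, 9, 17]. Bounds which need no mixing are also known for finite Markov chains [10], and for trees whose cuts lie on a dyadic grid [8, 15]. This paper presents a bound for arbitrary hyperplane cuts which needs none of these structures.

Our starting point is Theorem 1 of Michel, Hero and Badel [14]. Let $\{\pi_i\}$ be a fixed partition with quantizer $Q$. Suppose that $E[Y^2|\mathbf X]\le m^2$, and that the squared Hellinger distance between $f(y|\mathbf x)$ and $f(y|\mathbf x')$ is at most $K_i\|\mathbf x-\mathbf x'\|^\alpha$ on $\pi_i$. Their theorem states, with $c=2$, that

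$$E[(Y-E[Y|Q(\mathbf X)])^2]-E[(Y-E[Y|\mathbf X])^2]\le c\,m^2\max_iK_i\;E\|\mathbf X-Q^o(\mathbf X)\|^\alpha, \tag{1}$$

where $Q^o$ maps each cell to one particular point of that cell. They leave aside the tree actually grown from the data, since the available theory called for independence, mixing or stationarity. We obtain the following results.

1. For every Markov signal, time-varying or not, a finite-sample version of (1) holds for all trees at once, with estimated leaf values. It therefore covers any growing rule, including the median and SVD rules of [14]. Davis and Nielsen [6] bound the error in each leaf, for axis-parallel trees and a stationary autoregression with an everywhere positive, sub-exponential noise density. Our bound averages over the leaves, and Section 5.3 shows that in our generality it cannot be localized to a single leaf.

2. Continuity is not assumed. The bound involves only the average Hellinger variation of the predictive laws actually encountered. These laws may be mutually singular, and they are compared to reference laws chosen after the record is seen. In the theory of smoothed data the reference measure may be unknown [2, 17], but it is fixed in advance.

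3. The closest earlier setting is that of Wu, Grama and Szpankowski [19], who study sequences whose conditional law takes at most $k$ values. They find that the complexity of on-line learning is governed by the *product* of $k$ and the VC dimension. We prove a product bound for the estimation error of trees, with equality of laws relaxed to Hellinger proximity. Our main finding is that for Markov signals the product can be replaced by a *sum*.

4. Examples show that each term of these bounds is needed, up to logarithms and powers of the state dimension.

5. As in (1), two conditional moments suffice. For this we clip the responses in a leaf when their mean square is abnormally large, in the spirit of Catoni [4] and Devroye *et al.* [7].

6. Inequality (1) is false for $c=2$, and the best constant is $c=4$. Under the continuity hypothesis of [14], data-grown trees obey the bound with this constant, plus a remainder which vanishes when $L=o(N/\log N)$.

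The proof borrows three known devices: the rejection sampling coupling of Haghtalab, Roughgarden and Shetty [9] (see also [1]), Meyerson's on-line facility location rule [13], and the sample compression argument of Littlestone and Warmuth [12]. The new step combines them so as to compress the random numbers which drive the signal.

Section 2 describes the signals and trees under study. Section 3 presents the bounds, and Section 4 applies them to new samples. Section 5 contains examples and lower bounds. The main theorem is stated and proved in the Appendix.

## 2 Problem statement

Throughout, $C$ denotes an absolute constant which may change from line to line.

### 2.1 Signal model

Let $x(t)$ be a real signal with state vector $\mathbf X(t)=[x(t-1),\dots,x(t-p)]^T$, $t=1,\dots,N$. The initial state $\mathbf X(1)$ is arbitrary. Let $P_t$ be the conditional law of $x(t)$ given $\mathbf X(1),x(1),\dots,x(t-1)$. Its mean $\mu_t$ is the optimal predictor. Our only standing assumption is

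$$\int y^2P_t(dy)\le m^2\quad\text{a.s., for all }t. \tag{2}$$

The signal is *Markov* if $P_t=P(t,\mathbf X(t))$ for a non-random Borel kernel $P$. It is *time-invariant Markov* if $P_t=P(\mathbf X(t))$. In the latter case we take the moment bound to hold for every $P(\mathbf x)$, and write $\mu(\mathbf x)$ for its mean.

The squared Hellinger distance is $H^2(P,R)=\int(\sqrt{dP}-\sqrt{dR})^2\le2$. The continuity hypothesis of [14] on a set $\pi$ reads

$$H^2(P(\mathbf x),P(\mathbf x'))\le K\|\mathbf x-\mathbf x'\|^\alpha,\qquad \mathbf x,\mathbf x'\in\pi. \tag{3}$$

### 2.2 Trees and their Hellinger variation

A *tree* $T$ is a recursive binary partition by open or closed half-spaces, with leaves $\pi_1,\dots,\pi_L$. A $2^p$-ary split as in [14] is a succession of such cuts. We allow cuts to involve time, so that $T$ partitions the space $\mathbb R^{p+1}$ of the points $\mathbf Z(t)=(t,\mathbf X(t))$. Put $I_i=\{t:\mathbf Z(t)\in\pi_i\}$ and $N_i=|I_i|$. The *Hellinger variation* of $T$ is

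$$\mathcal H(T)=\sum_{i=1}^L\min_R\sum_{t\in I_i}H^2(P_t,R), \tag{4}$$

where $R$ ranges over all laws on $\mathbb R$. For a non-empty leaf the minimum is attained with $\sqrt{dR}$ proportional to $\sum_{t\in I_i}\sqrt{dP_t}$.

To relate (4) to (1), take a time-invariant Markov signal and a tree which cuts only the state. Suppose (3) holds on $\pi_i$ with constant $K_i$, and let $Q$ map $\pi_i$ to any point $\mathbf q_i\in\pi_i$. For a distribution $\lambda$ of the state define

$$D(\lambda)=\sum_iK_i\int_{\pi_i}\|\mathbf x-\mathbf q_i\|^\alpha\,\lambda(d\mathbf x).$$

Let $\hat\lambda$ be the empirical distribution of the $N$ states. The choice $R=P(\mathbf q_i)$ gives

$$\frac{\mathcal H(T)}N\le D(\hat\lambda)\le\max_iK_i\;\frac1N\sum_t\|\mathbf X(t)-Q(\mathbf X(t))\|^\alpha. \tag{5}$$

## 3 Bounding the Error of a Grown Tree

### 3.1 Leaf Values and Excess Error

For a non-empty leaf let $\tau_i$ be the largest $\tau\in(0,\infty]$ such that

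$$\sum_{t\in I_i}\min\{x(t)^2,\tau^2\}\le9m^2N_i.$$

The leaf value $\hat\mu_i$ is the average of the responses $x(t)$, $t\in I_i$, after clipping to $[-\tau_i,\tau_i]$. This is the ordinary average whenever the responses have mean square at most $9m^2$. In particular no clipping occurs for a signal bounded by $m$.

Let $\bar\mu_i$ be the average of $\mu_t$ over $I_i$. The excess MSE is

$$\mathcal E(T)=\frac1N\sum_i\sum_{t\in I_i}(\hat\mu_i-\mu_t)^2=\frac{A(T)+V(T)}N, \tag{6}$$

where

$$A(T)=\sum_i\sum_{t\in I_i}(\mu_t-\bar\mu_i)^2,\qquad V(T)=\sum_iN_i(\hat\mu_i-\bar\mu_i)^2.$$

It is the amount by which the MSE of the tree exceeds the minimum when $t$ is chosen uniformly and a fresh response is drawn from $P_t$. The approximation term $A(T)/N$ is the empirical form of the left side of (1). The estimation term $V(T)$ has no counterpart in (1).

### 3.2 A Bound on MSE of the Data-Grown Predictor

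Put $\Lambda=\log(8N/\delta)$. Theorem 1 in the Appendix shows that for any Markov signal, with probability at least $1-\delta$, every tree satisfies

$$\mathcal E(T)\le C\,p\,m^2\left[\frac{\mathcal H(T)}N+\frac{L(p+\Lambda)\Lambda}N\right]. \tag{7}$$

For a signal which need not be Markov, such as a hidden state observed in noise, it gives with the same probability

$$\mathcal E(T)\le C\,p\,m^2\left[\frac{\mathcal H(T)}N+\frac{pL^2\Lambda^2}N\right]. \tag{8}$$

By (5), the first term of (7) is bounded by the training quantization error, in the same way as the right side of (1).

The idea behind (7) is as follows. A small tree can over-fit badly when the signal stores its past noise in the fine digits of its state. Such storage makes the predictive laws differ from one another in the Hellinger metric. When they are close on average, most samples can be regarded as drawn from a short list of laws, and each such draw erases what was stored.

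### 3.3 The Sharp Constant

Lemma 1 in the Appendix gives $|\mu(\mathbf x)-\mu(\mathbf q_i)|^2\le4m^2K_i\|\mathbf x-\mathbf q_i\|^\alpha$ on $\pi_i$. The conditional mean is the best constant on each cell. Hence, for a fixed partition and any pair $(\mathbf X,Y)$ satisfying the hypotheses of (1), with $\mathbf X\sim\lambda$,

$$E[(Y-E[Y|Q(\mathbf X)])^2]-E[(Y-E[Y|\mathbf X])^2]\le4m^2D(\lambda). \tag{9}$$

This implies (1) with $c=4$, which Section 5.1 shows to be optimal. The missing factor of two arises in relation (24) of [14], where a sum of two terms is squared.

Now consider a time-invariant Markov signal which satisfies (3), with one constant $K$, on each cell of some fixed Borel partition into $J$ cells. This partition need not be known or related to the tree. Divide $[-m\sqrt N,m\sqrt N]^p$ into cubes with $K(\text{diameter})^\alpha\le1/N$. Pick a state in each non-empty intersection of a cube with a cell. The predictive laws at these states form a set $\mathcal R$ of size

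$$W\le J\left(1+2m\sqrt{pN}\,(KN)^{1/\alpha}\right)^p.$$

Put $\Lambda'=\log(8NW/\delta)$, which is $O(\log(N/\delta))$ for a given model.

By (2), each $|x(t)|$ exceeds $m\sqrt N$ with conditional probability at most $1/N$. By (15) below, with probability at least $1-\delta$ this happens at most $2+\Lambda'$ times. At most $p(3+\Lambda')$ states then lie outside the large cube, so the quantity $\mathcal H_1$ of Theorem 1 is at most $1+2p(3+\Lambda')$. Thus, with probability at least $1-2\delta$, every tree on the state space satisfies

$$\mathcal E(T)\le4m^2D(\hat\lambda)+C\,p\,m^2\,\frac{(pL+\Lambda')\Lambda'}N. \tag{10}$$

For example, if the growing rule achieves $D(\hat\lambda)=O(L^{-\alpha/p})$, a suitable $L$ gives the rate $(\log N/N)^{\alpha/(\alpha+p)}$. For $\alpha\le 2$ this exponent is the minimax one for regression from independent samples [16].

## 4 Prediction of New Samples

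### 4.1 A Frozen Tree

Consider the time-invariant setting of (5), and let $\hat g$ be the fitted predictor. Let $\lambda$ be any distribution with $\lambda(\pi_i)\le\rho N_i/N$ for all $i$. It may be an invariant law, or the empirical distribution of a later stretch of the signal.

The function $\hat g-\mu\circ Q$ is constant on cells, so its $L^2(\lambda)$ norm is at most $\sqrt\rho$ times its $L^2(\hat\lambda)$ norm. Two applications of the triangle inequality give

$$\|\hat g-\mu\|_{L^2(\lambda)}\le2m\sqrt{D(\lambda)}+\sqrt\rho\left(2m\sqrt{D(\hat\lambda)}+\sqrt{\mathcal E(T)}\right).$$

Some coverage factor such as $\rho$ is unavoidable, since a non-mixing signal may move to a region it has never visited.

### 4.2 A Recursively Updated Tree

No coverage factor is needed if a tree on the state space is refined, by any rule, as the data arrive. At time $t$ let $\hat x(t)$ be the value of the current leaf containing $\mathbf X(t)$, computed from all earlier times $s$ with states in that leaf. Let $\bar h_t$ be the average of $H^2(P_s,P_t)$ over these times. Set $\hat x(t)=\bar h_t=0$ if there are none. If the signal is Markov, and the final tree $T$ has $L$ leaves and depth $l$, then with probability at least $1-\delta$,

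$$\sum_{t=1}^N(\hat x(t)-\mu_t)^2\le8m^2\sum_t\bar h_t+C(l+1)\Lambda\,p\,m^2\left[\mathcal H(T)+L(p+\Lambda)\Lambda\right]. \tag{11}$$

To prove this, note that each node is used at most once while empty, at a total cost of at most $2Lm^2$. At any other time Lemma 1 gives $(\hat x(t)-\mu_t)^2\le8m^2\bar h_t+2e_t^2$, where $e_t$ is the error $\hat\mu-\bar\mu$ of the node in use.

Group these times by the depth of the node and by the integer $j$ for which its current sample count lies in $[2^j,2^{j+1})$. There are at most $2(l+1)\Lambda$ groups. Within a group each node $v$ is used at most $2^j$ times. Let $t_v$ be the one with the largest $e_t^2$.

Truncate $T$ at the depth of the group, and cut each such node $v$ by the half-space $\{t<t_v\}$. The resulting tree $T'$ has at most $2L$ leaves, and the sum of $e_t^2$ over the group is at most $V(T')$. Theorem 1(a), with $k=L$, now gives (11).

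## 5 Examples and Lower Bounds

### 5.1 A Gaussian Example

Let $X$ be uniform on $[-1,1]$, let $Y$ given $X$ be $\mathcal N(aX,1)$, and use a single cell. Here

$$H^2=2\left(1-e^{-a^2(x-x')^2/8}\right)\le \frac{a^2}4(x-x')^2,$$

so we may take $\alpha=2$, $K=a^2/4$ and $m^2=1+a^2$. The point $Q^o$ of [14] is the one at which the conditional mean equals $E[Y]$, namely $0$.

The left side of (1) is $a^2/3$, and the right side is $c\,a^2(1+a^2)/12$. Letting $a\to0$ shows that $c\ge4$ is necessary.

### 5.2 An Intermittently Noise-Free Signal

Let $P^0$ be an atomless kernel which satisfies (2), and (3) on $\mathbb R^p$. Let $F$ be a non-constant continuous map with $|F|\le m$. Suppose that $x(t)=F(\mathbf X(t))$ with probability $\eta>0$, and that otherwise $x(t)$ is drawn from $P^0(\mathbf X(t))$.

No probability measure dominates this kernel, and (3) fails on every convex cell on which $F$ varies. Yet $H^2(P(\mathbf x),P^0(\mathbf x))\le2\eta$, so that

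$$\frac{\mathcal H(T)}N\le4\eta+\frac{2K}N\sum_t\|\mathbf X(t)-Q(\mathbf X(t))\|^\alpha.$$

The noise-free steps thus add only $O(pm^2\eta)$ to (7).

### 5.3 A Bisecting Markov Signal

This example adapts the classical binary search obstruction to learning thresholds [11]. Fix an integer $1\le h\le N/2$ and signs $\epsilon_1,\dots,\epsilon_h$. Put $r_1=1/2$ and $r_{j+1}=r_j+\epsilon_j2^{-j-1}$. Starting from $\mathbf X(1)=[r_1,0]^T$, let the signal be

$$\epsilon_1,\;r_2,\;\epsilon_2,\;\dots,\;r_h,\;\epsilon_h,\;0,\;0,\;\dots$$

In the *random model* the signs are fair and independent. In a *deterministic model* they are prescribed. Since $j$ can be read from the denominator of $r_j$, all these models are time-invariant Markov, with $p=2$ and $m=1$.

Put $\theta=r_{h+1}$, so that $r_j<\theta$ exactly when $\epsilon_j=1$. Let $T$ sort $x(t-1)$ into the five sets

$$(-\infty,0),\quad\{0\},\quad(0,\theta),\quad[\theta,1),\quad[1,\infty).$$

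In every model $P_t$ is constant on each of the three middle leaves. The outer leaves contain $h$ times, with means $r_2,\dots,r_h,0$. Since $|r_j-\theta|\le2^{-j}$, we have $A(T)\le2$ and $\mathcal H(T)\le2h$.

Now let the leaf values be given by *any* function of the record and the tree. The third and fourth leaves together contain $h$ times. There $\bar\mu_i=0$ in the random model, while $\bar\mu_i=\pm1$ in the deterministic model with the same record. As $a^2+(a\mp1)^2\ge1/2$, the two values of $V(T)$ sum to at least $h/2$. Hence $V(T)\ge h/4$ holds surely in some deterministic model, or else it holds surely in the random model.

So no choice of leaf values allows $\mathcal H(T)$ in (7) to be replaced by $A(T)$, or by anything of smaller order than $\mathcal H(T)$. The error occurs in leaves with zero Hellinger variation, which rules out a leaf-by-leaf version of (7).

Since $P_t$ takes at most $h+2$ values, the example also shows that a term of order $k$ is needed in Theorem 1(a). A term of order $L$ is needed already for independent fair signs, where cutting time into $L$ blocks gives $E[V(T)]=L$.

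### 5.4 A Non-Markov Signal

Running many bisections in parallel gives a lower bound of the product form found in [19]. Let $p=m=3$. The signal consists of $k$ epochs of $B$ rounds, so that $N=3kB$. In epoch $j$ each round emits three samples: the label $2+j/k$, a point drawn uniformly from $B$ current search points, and a fair sign.

Search point $b$ starts at the midpoint of $((b-1)/B,b/B)$. Let $S_{jb}$ be the sum of the signs which follow it during epoch $j$. At the end of the epoch it moves by $2^{-j-1}/B$, to the right if $S_{jb}>0$ and to the left otherwise. Along any record, $P_t$ takes at most $2k+1$ values.

Cut $x(t-1)$ at the multiples of $1/B$ in $[0,1]$ and at the final search points. This gives $2B+2$ leaves. Those inside $(0,1)$ contain the $kB$ times at which a sign is emitted, and $\mu_t=0$ at these times. The absolute values of their response sums add up to $\sum_{j,b}|S_{jb}|$.

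A search point is drawn exactly once in an epoch with probability at least $1/e$, so $E|S_{jb}|\ge1/e$. The Cauchy-Schwarz and Jensen inequalities give

$$E[V(T)]\ge\frac{\left(\sum_{j,b}E|S_{jb}|\right)^2}{kB}\ge\frac{kB}{e^2}.$$

The product $kL$ in Theorem 1(b) is therefore necessary.

Finally take $k=B$, and subdivide the two outer leaves by the position within the round and by the label contained in the state. The new tree has $L=O(B)$ leaves. On each of them $P_t$ is constant, apart from at most $B$ times in all at which an epoch begins. Thus $L$ and $\mathcal H(T)$ are $O(\sqrt N)$, while $E[\mathcal E(T)]\ge1/(3e^2)$. So (7) fails without the Markov property, and the exponent of $L$ in (8) cannot be lowered.

## 6 Conclusions

We have shown that the Hellinger variation of the predictive law, which was used in [14] to bound approximation error, also bounds the over-fitting of any tree grown from the signal. Up to logarithms, the remaining cost is $L/N$ for Markov signals and $L^2/N$ in general, and neither order can be improved.

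We have not determined the best powers of $p$ and $\log N$, nor the best constant in front of $\mathcal H(T)$ in (7). Our guarantees for new samples require either a coverage factor or a tree which is only refined.

## Appendix

Let $\mathcal R$ be a non-random set of $W\ge1$ laws on $\mathbb R$, let $0<\delta<1$, and put $\Lambda=\log(8NW/\delta)$, so that $\Lambda>2$. For $k\ge1$ define

$$\mathcal H_k=\min_{R'_1,\dots,R'_k}\;\sum_{t=1}^N\;\min_{R\in\mathcal R\cup\{R'_1,\dots,R'_k\}}H^2(P_t,R). \tag{12}$$

The laws $R'_j$ may depend on the whole record. The minimum is attained, as in (4).

**Theorem 1** *Assume (2). Every tree satisfies $A(T)\le4m^2\mathcal H(T)$. Moreover:*

*(a) If the signal is Markov, then with probability at least $1-\delta$, for all $k,L\ge1$ and all trees $T$ with $L$ leaves,*

$$V(T)\le C\,p\,m^2\left(\mathcal H_k+k\Lambda^2+pL\Lambda\right). \tag{13}$$

*(b) For an arbitrary signal, with probability at least $1-\delta$, for all $k,L\ge1$ and all trees $T$ with $L$ leaves,*

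$$V(T)\le C\,p\,m^2\left(\mathcal H_k+p\,kL\Lambda^2\right). \tag{14}$$

Since $\mathcal H_L\le\mathcal H(T)$, the choices $k=L$ and $W=1$ give (7) and (8). The events in the theorem are Borel functions of the record, because only finitely many partitions of $\{1,\dots,N\}$ are involved.

We rescale so that $m=1$, and condition on $\mathbf X(1)$. We will use a standard fact. If $B_t\in\{0,1\}$ are adapted, with conditional means $b_t$, then each of the inequalities

$$\sum_tB_t\le2\sum_tb_t+\Lambda,\qquad\sum_tb_t\le2\sum_tB_t+2\Lambda \tag{15}$$

fails with probability at most $e^{-\Lambda}$. This follows from Markov's inequality, since $e^{B_t-2b_t}$ and $e^{b_t/2-B_t}$ have conditional means at most one.

The proof rests on five lemmas. The first is classical, and its argument is the one used in [14].

**Lemma 1** *If two laws $P,P'$ have second moments at most $m^2$, their means differ by at most $2mH(P,P')$.*

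*Proof of Lemma 1*

Let $f,f'$ be their densities with respect to a common measure. The difference of the means is $\int y(\sqrt f+\sqrt{f'})(\sqrt f-\sqrt{f'})$. Apply the Cauchy-Schwarz inequality, noting that $\|y\sqrt f+y\sqrt{f'}\|_2\le2m$. □

Next let $\psi(u)=\max\{-1,\min\{u,1\}\}$, and for $|\beta|\le1$ put

$$\zeta_t(\beta)=\psi(\beta x(t))+\psi(\beta x(t))^2-\beta\mu_t-6\beta^2.$$

Let $\mathcal B=\{j/N:j=-N,\dots,N\}$, and define

$$\Sigma(T)=\max_{\beta_1,\dots,\beta_L\in\mathcal B}\;\sum_i\sum_{t\in I_i}\zeta_t(\beta_i).$$

**Lemma 2** *We have $\zeta_t(\beta)\le3$, and $e^{\zeta_t(\beta)}$ has mean at most one when $x(t)$ is drawn from $P_t$. Every tree satisfies $V(T)\le96\,\Sigma(T)+288$.*

*Proof of Lemma 2*

The first claim holds because $|\mu_t|\le1$. For the second we use

$$e^{\psi(u)+\psi(u)^2}\le1+u+6u^2.$$

For $|u|\le1$ this holds because the Taylor coefficients of $e^{u+u^2}$ are non-negative, and those of order two and higher sum to $e^2-2<6$. For $u>1$ the left side is $e^2<8$, and for $u<-1$ it is $1$. At $u=\beta x(t)$ the right side has mean at most $1+\beta\mu_t+6\beta^2\le e^{\beta\mu_t+6\beta^2}$, as required.

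For the last claim fix a non-empty leaf and put $e_i=\hat\mu_i-\bar\mu_i$, so that $|e_i|\le4$. We show that for $0<\beta\le|e_i|/12$,

$$\max_\pm\sum_{t\in I_i}\zeta_t(\pm\beta)\ge3N_i\beta^2. \tag{16}$$

If $1/\beta>\tau_i$, the definition of $\tau_i$ gives $\sum_{t\in I_i}\psi(\beta x(t))^2>9N_i\beta^2$. Averaging over the two signs yields (16).

If $1/\beta\le\tau_i$, let $y_t$ be $x(t)$ clipped at $\tau_i$. Clipping further at $1/\beta$ changes $y_t$ by $(|y_t|-1/\beta)_+\le\beta y_t^2/4$. These changes sum to at most $9N_i\beta/4$. Choosing the sign of $e_i$ and dropping the terms $\psi^2$, we obtain the lower bound

$$N_i\left(\beta|e_i|-\tfrac94\beta^2-6\beta^2\right)\ge3N_i\beta^2.$$

Inequality (16) is trivial for $\beta=0$. Apply it with $\beta=b_i$, where $b_i=\lfloor N|e_i|/12\rfloor/N\in\mathcal B$. This gives $\Sigma(T)\ge3\sum_iN_ib_i^2$. Since $e_i^2\le288(b_i^2+N^{-2})$, the claim follows. □

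To any list of $p+2$ pairs $(\mathbf z_j,\mathbf z_j')$ of points of $\mathbb R^{p+1}$ we associate the half-space $\{\mathbf z:\mathbf w^T\mathbf z\ge\mathbf w^T\mathbf z_1\}$. Here $\mathbf w$ is the point of least norm in the convex hull of the differences $\mathbf z_j-\mathbf z_j'$. The next lemma is the usual support vector compression.

**Lemma 3** *The partition which a tree with $L$ leaves induces on a non-empty finite set is also induced by a tree with at most $L$ leaves, all non-empty, whose cuts are associated to lists of points of that set. These lists contain at most $6pL$ points in all.*

*Proof of Lemma 3*

Delete the cuts which leave one side empty. Each remaining cut separates two non-empty finite sets $\mathcal U,\mathcal U'$ with disjoint convex hulls. Let $\mathbf w\ne0$ be the point of least norm in the convex hull of $\mathcal U-\mathcal U'$. Then

$$\mathbf w^T(\mathbf z-\mathbf z')\ge\|\mathbf w\|^2\quad\text{for all }\mathbf z\in\mathcal U,\ \mathbf z'\in\mathcal U'.$$

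By Carathéodory's theorem $\mathbf w$ is a convex combination, with positive weights, of $p+2$ differences $\mathbf z_j-\mathbf z_j'$, repetitions being allowed. It is the point of least norm in their hull, and equality holds in the display for each of these pairs. Consequently $\mathbf w^T\mathbf z\ge\mathbf w^T\mathbf z_1$ on $\mathcal U$, and $\mathbf w^T\mathbf z'<\mathbf w^T\mathbf z_1$ on $\mathcal U'$. Finally $2(p+2)(L-1)\le6pL$. □

A *seed* $\omega$ is a vector of $2N+2$ independent uniform variables on $(0,1)$. The *candidates* of $\omega$ under a law $R$ are the images of its first $N$ entries under the quantile function of $R$.

**Lemma 4** *There is a Borel rule which, given laws $P,R$ and a seed $\omega$, returns a value $\Phi(P,R,\omega)$ with law $P$ and declares success or failure. On success the value is one of the candidates of $\omega$ under $R$. The probability of failure is at most $2H^2(P,R)+1/N$.*

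*Proof of Lemma 4*

Let $G$ be the minimum of the measures $P$ and $2R$, and let $g$ be its mass. The densities $f,r$ of $P,R$ satisfy $f-2r\le2(\sqrt f-\sqrt r)^2$, the difference being $(\sqrt f-2\sqrt r)^2$. Hence

$$1-g=\int(f-2r)_+\le2H^2(P,R).$$

Use the next $N$ entries of the seed to accept each candidate $y$ with probability $\frac{dG}{d(2R)}(y)$. Use one more entry to toss a coin with probability $g$ of heads. If the coin shows heads and some candidate is accepted, declare success and return the first accepted candidate.

On success the output has sub-probability law $\gamma G\le P$, where $\gamma=1-(1-g/2)^N$. On failure, use the last entry to draw from $P-\gamma G$, normalized. The output then has law $P$, and the failure probability is

$$1-\gamma g\le(1-g)+ge^{-Ng/2}\le2H^2(P,R)+1/N.$$

The rule is Borel because Radon-Nikodym derivatives on $\mathbb R$ have jointly measurable versions. □

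We now build a copy of the signal. Fix $\varphi\ge2$, and take independent seeds $\omega_t$ and independent uniform variables $U_t$, $t=1,\dots,N$. Some times will be *marked*. The *library* at time $t$ is the ordered list made of $\mathcal R$ followed by the laws $P_s$ of the marked times $s<t$. Let $R_t$ be the first library member nearest to $P_t$, and put $d_t=H^2(P_t,R_t)$. Then set

$$x(t)=\Phi(P_t,R_t,\omega_t), \tag{17}$$

and mark $t$ if $U_t<d_t/\varphi$.

Given $U=(U_1,\dots,U_N)$ and the earlier seeds, $x(t)$ has law $P_t$. So the record has the correct distribution and is independent of $U$. Let $n_1$ be the number of marked times, and $n_2$ the number of times at which (17) declares failure.

**Lemma 5** *Let $\Gamma=\min_{k\ge1}(\mathcal H_k+k\varphi\Lambda)$. With probability at least $1-3e^{-\Lambda}$ we have $\varphi n_1+n_2\le44\,\Gamma$.*

*Proof of Lemma 5*

We follow Meyerson's analysis [13]. Condition on the record. The $U_t$ remain independent and uniform, and $d_t$ is a function of $U_1,\dots,U_{t-1}$. Choose $k$ and $R'_1,\dots,R'_k$ attaining $\Gamma$, and let $h_t$ be the $t$-th term of (12).

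If $h_t$ is attained in $\mathcal R$, then $d_t\le h_t$. Group the other times by their nearest $R'_j$ and by the value of $\lfloor\log_2(1+Nh_t)\rfloor$. There are at most $k\log_2(6N)\le2k\Lambda$ groups. For $s,t$ in one group we have $h_s\le2h_t+1/N$, and so

$$H^2(P_s,P_t)\le2h_s+2h_t\le6h_t+2/N.$$

Call a grouped time *early* if no previous time in its group is marked. Every time which is not early has $d_t\le6h_t+2/N$.

Whether $t$ is early is determined by $U_1,\dots,U_{t-1}$, and each group contains at most one marked early time. The second inequality of (15), applied to the marks at early times, gives

$$\sum_{t\text{ early}}d_t/\varphi\le4k\Lambda+2\Lambda\le6k\Lambda.$$

Since $\Gamma\ge\varphi\Lambda\ge4$, it follows that $\sum_td_t\le6\Gamma+2\le7\Gamma$, except with probability $e^{-\Lambda}$.

The first inequality of (15), applied to all marks, gives $\varphi n_1\le2\sum_td_t+\varphi\Lambda\le15\Gamma$. Now drop the conditioning on the record, and apply it to the failures, in the filtration generated by $U$ and the successive seeds. By Lemma 4 this gives $n_2\le4\sum_td_t+2+\Lambda\le29\Gamma$. Each of these two applications fails with probability at most $e^{-\Lambda}$. □

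*Proof of Theorem 1*

For a non-empty leaf and any law $R$, Lemma 1 gives

$$\sum_{t\in I_i}(\mu_t-\bar\mu_i)^2=\frac1{2N_i}\sum_{s,t\in I_i}(\mu_s-\mu_t)^2\le\frac2{N_i}\sum_{s,t\in I_i}H^2(P_s,P_t)\le4\sum_{t\in I_i}H^2(P_t,R).$$

The last step holds because $H$ is a Hilbert space distance, and the centroid minimizes the sum of squared distances. This proves the bound on $A(T)$. By Lemma 2 it remains to bound $\Sigma(T)$, and we may do so for the copy (17).

*Part (a).* Take $\varphi=\Lambda$. We first show that any small set of states can be recomputed from a few seeds and a short description. A *script* consists of:

- a set $\mathcal T\subset\{1,\dots,N\}$ and a subset $\mathcal M\subset\mathcal T$;
- for each $u\in\mathcal T$, a restart time $v(u)\in\{1,\dots,u\}$;
- for each $u\in\mathcal T$ and each $s\ge1$ in $[v(u)-p,v(u)-1]$, a pointer, which names an index $j\le N$ together with either a member of $\mathcal R$ or a time in $\mathcal M$ smaller than $s$.

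Its *support* is the set of times

$$S=\bigcup_{u\in\mathcal T}[v(u)-p,\,u-1]\cap[1,N].$$

Each element of $\mathcal T$ involves at most $2N^2(N(W+N))^p\le e^{4p\Lambda}$ choices. So there are at most $e^{4p\Lambda a}$ scripts with $|\mathcal T|=a$.

A script defines decoded states $\tilde{\mathbf X}(u)$, $u\in\mathcal T$, in increasing order of $u$. A time $w\in\mathcal M$ which has already been decoded stands for the law $P(w,\tilde{\mathbf X}(w))$. To decode $u$, first form a state at time $v=v(u)$. Its entry for a time $s\le0$ is taken from the initial state. Its entry for a time $s\ge1$ is the $j$-th candidate of $\omega_s$ under the law named by the pointer. Then run the recursion (17) for $s=v,\dots,u-1$, using the kernel $P$ and treating $\mathcal M$ as the set of marked times. The state reached at time $u$ is $\tilde{\mathbf X}(u)$.

This is where the Markov property is used: the kernel needs only the time and the current state. For a fixed script the decoded states are therefore functions of $(\omega_s)_{s\in S}$ alone.

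We claim that for every outcome, and every set $\mathcal T$ containing the marked times, some script satisfies

$$\tilde{\mathbf X}(u)=\mathbf X(u)\ \text{ for all }u\in\mathcal T,\qquad|S|\le p|\mathcal T|+pn_2. \tag{18}$$

Let $\mathcal M$ be the set of marked times. Let $v(u)$ be the largest $v\le u$ such that $[v-p,v-1]$ contains no failure; the value $v=1$ always qualifies. At each time $s\ge1$ of this interval, $x(s)$ is a candidate of $\omega_s$ under $R_s$. Let the pointer name that candidate and that law. Induction on $u$ shows that the decoding is correct.

If $v(u)\le s<u$, then $s+1$ does not qualify as a restart time, so $[s-p+1,s]$ contains a failure. At most $pn_2$ times $s$ have this property. The intervals $[v(u)-p,v(u)-1]$ contribute at most $p|\mathcal T|$ further times. This proves (18).

Next define a *certificate* to be a script together with a binary tree shape with $L$ leaves, a list of $p+2$ pairs of times from $\mathcal T$ for each internal node, and a number in $\mathcal B$ for each leaf. The number of certificates with $|\mathcal T|=a$ and $L$ leaves is at most

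$$e^{4p\Lambda a}\left(4N^{6p}(2N+1)\right)^L\le e^{4p\Lambda a+8p\Lambda L}.$$

A certificate defines a decoded tree, whose cuts are associated to the listed points $(u,\tilde{\mathbf X}(u))$. Let $\beta(t)$ be the number attached to the decoded leaf which contains the true point $\mathbf Z(t)$.

Fix a certificate, and let $\mathcal G_t$ be generated by $U$, $(\omega_s)_{s\in S}$ and $\omega_1,\dots,\omega_t$. The decoded tree is $\mathcal G_0$-measurable, and $P_t$, $R_t$ and $\beta(t)$ are $\mathcal G_{t-1}$-measurable. For $t\notin S$ the seed $\omega_t$ is independent of $\mathcal G_{t-1}$, so the conditional law of $x(t)$ is still $P_t$. By Lemma 2 and iterated expectation,

$$E\exp\Big(\sum_{t\notin S}\zeta_t(\beta(t))\Big)\le1. \tag{19}$$

Markov's inequality and a union bound show that all certificates satisfy

$$\sum_{t\notin S}\zeta_t(\beta(t))\le5p\Lambda a+10p\Lambda L, \tag{20}$$

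except with probability $\sum_{a\ge0,\,L\ge1}e^{-\Lambda a-2\Lambda L}\le e^{-\Lambda}$.

Suppose that (20) and the conclusion of Lemma 5 both hold. This has probability at least $1-4e^{-\Lambda}\ge1-\delta$. Take any tree with $L$ leaves and any $\beta_1,\dots,\beta_L\in\mathcal B$. Apply Lemma 3 to the points $\mathbf Z(t)$, and let $\mathcal T$ consist of the listed times and the marked times. Then $a\le6pL+n_1$.

By (18), some certificate has $\beta(t)=\beta_i$ for all $i$ and all $t\in I_i$. We use (20) off its support, and $\zeta_t\le3$ on its support. This gives

$$\Sigma(T)\le5p\Lambda a+10p\Lambda L+3p(a+n_2)\le Cp\,(\Lambda n_1+n_2+pL\Lambda)\le Cp\,(\Gamma+pL\Lambda).$$

With Lemma 2, this is (13).

*Part (b).* By Lemma 3 we may assume $L\le N$. Fix such an $L$ and take $\varphi=pL\Lambda$. Cut the time axis after each marked time. This gives at most $n_1+1$ segments $[t_0,t_1]$, on each of which the library is constant.

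Call $t\in[t_0,t_1]$ *clean* if $t\ge t_0+p$ and $[t-p,t-1]$ contains no failure. In all, at most $p(n_1+1+n_2)$ times are not clean. In a segment, each coordinate of a clean state is a candidate of its seed under a member of the library at time $t_0$.

A certificate now consists of two times $t_0\le t_1$, a tree shape with at most $L$ leaves, a number in $\mathcal B$ for each leaf, and lists of times in $[t_0+p,t_1]$ for the internal nodes. Each listed time carries $p$ pointers. A pointer names a candidate index and a position, at most $W+N$, in the library at time $t_0$. A position which does not exist is read as the first one.

There are at most $e^{Cp^2L\Lambda}$ such certificates. Let $S$ consist of the $p$ times preceding each listed time, so that $|S|\le6p^2L$.

For a fixed certificate define $\mathcal G_t$ as before. The decoded tree is $\mathcal G_{t_0-1}$-measurable, and whether $t$ is clean for $[t_0,t_1]$ is $\mathcal G_{t-1}$-measurable. Hence (19) holds with the sum restricted to the clean times of $[t_0,t_1]$ outside $S$. Except with probability $e^{-\Lambda}$, all these sums are at most $Cp^2L\Lambda$.

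Given a tree with $L$ leaves, apply Lemma 3 separately to the clean points of each segment that has any. Bounding all remaining terms by $3$, and using Lemma 5, we obtain

$$\Sigma(T)\le C(n_1+1)p^2L\Lambda+3pn_2\le Cp\,(\varphi n_1+\varphi+n_2)\le Cp\,\Gamma.$$

With Lemma 2, this is (14) for the given $L$, with failure probability at most $4e^{-\Lambda}\le\delta/N$. Statement (14) concerns only the record, whose law does not depend on $\varphi$. A union bound over $L\le N$ completes the proof. □
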